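\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{exmpl}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\bPhi}{\bar{\Phi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Exact Utility-Privacy Tradeoff of Centralized Information Privacy for High-Dimensional I.I.D.\ Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Centralized information privacy (CIP) requires that a published output change the adversary's prior on each user's record by a factor of at most $e^{\epsilon}$. We determine the best accuracy that this notion allows in high-dimensional aggregation. Each of $N$ users answers many questions, and all answers are i.i.d.\ from a known prior on a fixed finite domain. A trusted curator publishes estimates of $n$ standardized counts, sums or histogram coordinates, where $n\to\infty$ and $N/n\to\kappa$. For every $\epsilon>0$ and $\kappa>0$, the minimum normalized mean square error over all $\epsilon$-CIP mechanisms converges to an explicit water-filling expression that does not depend on the prior. The limit is linear in $\kappa$ up to a critical ratio, has a corner there, and decays as $e^{-(1+o(1))\kappa\epsilon^2/2}$ for large $\kappa$. In the same model, the limiting error is at least $1/(2+\kappa\sinh^2(\epsilon/2))$ under $\epsilon$-differential privacy, and it equals one under localized information privacy. The proof connects CIP with projection pursuit. It also uses a repair theorem, valid for any independent priors on finite domains, which turns a guarantee that holds approximately and on average into exact CIP with the same $\epsilon$. We prove that asymptotically optimal mechanisms exist, but we do not give an efficient implementation.
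\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{urveys}, censuses and genetic studies publish many statistics about the same group of people. A single statistic says little about any participant, but thousands of them together can reveal who took part \cite{Homer}. A curator therefore needs to know how accurately $n$ statistics of $N$ users can be published at a given privacy level.

Differential privacy (DP) \cite{DMNS} addresses this question for an adversary who may know every record but one. Context-aware notions instead model the adversary by a prior. Information privacy \cite{CF} bounds the ratio between the posterior and the prior. Jiang, Li and Tandon \cite{JLT} applied this bound to each user's record, and studied the mean square error (MSE) of aggregation under localized information privacy (LIP) and under its trusted-curator counterpart, CIP. They showed that $\epsilon$-LIP implies $2\epsilon$-local DP, so in the local model the context is worth at most a factor of two in the budget. For CIP they considered one binary question, bounded the range of the estimator, and found the optimum numerically. Their later work \cite{JLT2} develops the local model.

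With many statistics, the scale of the problem is known from tracing attacks: privacy becomes costly once $n$ is of order $N\epsilon^2$ \cite{SOJH,BUV,DSSUV}. Precise analyses are available for particular mechanisms. These include exact and noisy counts \cite{Bhaskar,BR}, averages with Gaussian noise under membership inference \cite{LPK}, and the Laplace mechanism under pointwise maximal leakage \cite{ZSO}. Under approximate DP with small $\delta$, Gaussian noise is asymptotically optimal among additive-noise mechanisms \cite{WBP}. We know of no earlier result that identifies the optimum over \emph{all} centralized mechanisms when $n$ is proportional to $N$. This paper does so for CIP, as the following example illustrates.

\begin{exmpl}\label{ex}
Each of $N$ people answers $n$ yes/no questions. All answers are independent, with the same known probability of ``yes'', and the curator wants to publish the $n$ counts. We normalize the MSE so that publishing nothing has error $100\%$. Take $N=n/(\epsilon^2\ln2)$, let $n\to\infty$, and then let $\epsilon\to0$. Under $\epsilon$-LIP the error is $100\%$. Under $\epsilon$-DP it is at least $42\%$, and under $2\epsilon$-DP it is at least $29\%$. Under $\epsilon$-CIP the optimal error is exactly $1-2/(\pi\ln2)\approx8.2\%$.
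\end{exmpl}

Our mechanism publishes a direction $u$ that is well aligned with the vector of aggregates. It chooses $u$ so that the projections of the users' records on $u$ follow a prescribed non-Gaussian law, whose density stays within a factor $e^{\pm\epsilon}$ of the Gaussian one. Deciding which laws can arise in this way is the problem of projection pursuit. For Gaussian data, Montanari and Zhou gave an outer bound in Wasserstein distance \cite{MZ1} and inner bounds by approximate message passing \cite{MZ2}, and we use both of their methods. These bounds do not match in general. We show that they match at the law singled out by CIP. That law is a truncation of the two-level Gaussian tilt known from locally private mean estimation \cite{AFT}.

The paper makes three contributions.

(1) We prove a repair theorem for independent records on finite domains. Suppose that the posteriors of a mechanism are close, on average over users and outputs, to posteriors allowed by $\epsilon$-CIP. Then some exactly $\epsilon$-CIP mechanism is at least as close to them. Nothing is lost in $\epsilon$, and no factor of $N$ appears.

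(2) For i.i.d.\ answers from a known prior on a fixed finite domain, with $N/n\to\kappa$, we derive the limiting optimal MSE under CIP for all $\epsilon$ and $\kappa$. The result covers surveys, summation, and histograms under Pearson-weighted error. It exhibits a phase transition in $\kappa$.

(3) In the same model, we compare CIP with DP and LIP. The CIP error decays exponentially in $\kappa$, whereas the DP error at any fixed budget decays no faster than $1/\kappa$. Hence no constant factor in the budget makes up for the context in the centralized model.

Section~\ref{sec:def} gives the definitions and the repair theorem. Section~\ref{sec:model} formulates the problem. Section~\ref{sec:trade} states the tradeoff and compares the three notions, and Section~\ref{sec:eval} evaluates the formula. Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Privacy Definitions}\label{sec:def}

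In this section, $X_1,\dots,X_N$ are independent records on finite domains, with priors $P_1,\dots,P_N$ of full support. A mechanism is a channel $Q$ from $\bar X=(X_1,\dots,X_N)$ to a finite-valued output $Y$. We write $\mu$ for the law of $Y$ and discard outputs of probability zero.

\begin{defi}[$\epsilon$-DP \cite{DMNS}]
A mechanism satisfies $\epsilon$-DP if $Q(y|\bar x)\le e^{\epsilon}Q(y|\bar x')$ for all $y$ and all $\bar x,\bar x'$ that differ in one record.
\end{defi}

The \emph{lift} of user $i$ is the posterior-to-prior ratio
\[
L_i(x,y)=\frac{\Pr(X_i=x\mid Y=y)}{P_i(x)}=\frac{\Pr(Y=y\mid X_i=x)}{\mu(y)} .
\]

\begin{defi}[$\epsilon$-CIP and $\epsilon$-LIP \cite{JLT}]
A mechanism satisfies $\epsilon$-CIP if $e^{-\epsilon}\le L_i(x,y)\le e^{\epsilon}$ for all $i,x,y$. It satisfies $\epsilon$-LIP if, in addition, $Y=(Y_1,\dots,Y_N)$, where each user generates $Y_i$ from $X_i$ independently of the other users.
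\end{defi}

Averaging over the other records shows that $\epsilon$-DP implies $\epsilon$-CIP. Note that CIP constrains every record value and every output, however unlikely. Limit theorems do not control such events, and the next result removes the need to control them.

Call $g=(g_i(x,y))$ an \emph{$\epsilon$-target} if $e^{-\epsilon}\le g_i(x,y)\le e^{\epsilon}$ and $\sum_xP_i(x)g_i(x,y)=1$ for all $i$ and $y$. A target need not be the lift of any mechanism. Define
\[
\Delta(L,g)=\frac1N\sum_{i=1}^N\sum_{x,y}P_i(x)\mu(y)\,|L_i(x,y)-g_i(x,y)| .
\]

\begin{thm}[Repair]\label{thm:repair}
Let a mechanism have output law $\mu$ and lift $L$, and let $g$ be an $\epsilon$-target. Then there is an $\epsilon$-CIP mechanism with output law $\mu$ whose lift $L'$ satisfies $\Delta(L',g)\le\Delta(L,g)$.
\end{thm}

\begin{proof}
Fix $\lambda>0$. For a channel $Q$ with output law $\mu$ and lift $L^Q$, and for numbers $t_i(x,y)\in[-1,1]$, let
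\[
J(Q,t)=\sum_{i,x,y}P_i(x)\mu(y)\,t_i(x,y)\big(g_i(x,y)-L^Q_i(x,y)\big)+\lambda I(\bar X;Y).
\]
This function is continuous, convex in $Q$ and affine in $t$, and both domains are compact and convex. It therefore has a saddle point $(Q,t)$. The channel $Q$ minimizes $N\Delta(L^Q,g)+\lambda I(\bar X;Y)$, so
\begin{equation}\label{eq:rep}
\Delta(L^Q,g)\le\Delta(L,g)+\lambda\ln|\mathcal Y| ,
\end{equation}
where $\mathcal Y$ is the output alphabet. Moreover, $t_i=1$ wherever $L_i^Q<g_i$, and $t_i=-1$ wherever $L^Q_i>g_i$.

For this $t$, the channel $Q$ maximizes $E\sum_it_i(X_i,Y)-\lambda I(\bar X;Y)$ with both marginals fixed. This is an entropic transport problem, so its solution has the form \cite[Prop.~4.3]{PC}
\[
Q(y|\bar x)\ \propto\ c(y)\prod_{l}e^{t_l(x_l,y)/\lambda},\qquad c(y)>0 .
\]
Fix $i$, and let $Q_{-i}(y|\bar x_{-i})$ be the same expression with the factor $l=i$ removed, normalized over $y$. Then
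\[
Q(y|\bar x)=Q_{-i}(y|\bar x_{-i})\,\frac{e^{t_i(x_i,y)/\lambda}}{\sum_{y'}Q_{-i}(y'|\bar x_{-i})\,e^{t_i(x_i,y')/\lambda}} .
\]
The fraction is at least one if $t_i(x_i,y)=1$, and at most one if $t_i(x_i,y)=-1$. Put $m_i(y)=E[Q_{-i}(y|\bar X_{-i})]/\mu(y)$. Since $\bar X_{-i}$ is independent of $X_i$, averaging gives $L_i^Q(x_i,y)\ge m_i(y)$ in the first case and $L_i^Q(x_i,y)\le m_i(y)$ in the second.

Now fix $y$ as well. Both $L_i^Q(\cdot,y)$ and $g_i(\cdot,y)$ have mean one under $P_i$. If they differ, there is therefore a point $x$ where $L_i^Q>g_i$ and a point $x'$ where $L_i^Q<g_i$. For every such pair,
\[
e^{-\epsilon}\le g_i(x,y)<L^Q_i(x,y)\le m_i(y)\le L^Q_i(x',y)<g_i(x',y)\le e^{\epsilon}.
\]
At all remaining points $L_i^Q=g_i$. Hence $Q$ satisfies $\epsilon$-CIP. By \eqref{eq:rep}, any limit point of these channels as $\lambda\to0$ has the required properties.
\end{proof}

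\section{Models and Problem Formulation}\label{sec:model}

\subsection{System and Threat Models}

Let $\mathbb D$ be a finite domain with $k+1\ge2$ elements, and let $P$ be a prior of full support on it. The record of user $i$ consists of $d$ answers, $X_i=(X_{i1},\dots,X_{id})\in\mathbb D^d$. All $Nd$ answers are i.i.d.\ with law $P$. A trusted curator holds the records and publishes $Y$. The adversary knows $P$ and the mechanism, observes $Y$, and has no other information about the records.

The statistics are specified by a map $f:\mathbb D\to\R^r$ with mean zero and identity covariance under $P$. With $n=rd$, the aggregate is
\[
\mathbf S=\sum_{i=1}^NF_i,\qquad F_i=\big(f(X_{i1}),\dots,f(X_{id})\big)\in\R^n .
\]
This includes the many-question versions of three applications in \cite{JLT}.
\begin{itemize}
\item Survey: $r=1$, and $f$ is the standardized indicator of ``yes''.
\item Summation: $r=1$, $\mathbb D\subset\R$, and $f$ is the standardized answer.
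\item Histogram: $r=k$, and the coordinates of $f$ form an orthonormal basis of the mean-zero functions on $\mathbb D$. By Parseval's identity, the squared error for one question is then the Pearson-weighted error of its histogram, in which category $a$ has weight $1/P(a)$.
\end{itemize}

\subsection{Privacy and Utility Definitions}

The privacy constraint applies to the whole record $X_i$. Utility is measured by the normalized MSE of the best estimator,
\begin{equation}\label{eq:mse}
\Err=\frac{E\|\mathbf S-E[\mathbf S|Y]\|^2}{Nn}=1-\frac{E\|E[\mathbf S|Y]\|^2}{Nn}\in[0,1].
\end{equation}

\subsection{Problem Formulation}

Let $\Err_{CIP}$, $\Err_{DP}$ and $\Err_{LIP}$ be the infima of \eqref{eq:mse} over all mechanisms that satisfy the respective notion with budget $\epsilon$. We study them in the limit
\begin{equation}\label{eq:regime}
d\to\infty,\qquad N/n\to\kappa\in(0,\infty),\qquad \mathbb D,\ P,\ f,\ \epsilon\ \text{fixed}.
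\end{equation}

\section{Privacy-Utility Trade-off}\label{sec:trade}

\subsection{Utility-Privacy Tradeoff under CIP}

Let $G$ be a standard normal variable, with density $\phi$, distribution function $\Phi$ and tail $\bPhi=1-\Phi$. Define $\tau>0$ by $\Phi(\tau)/\bPhi(\tau)=e^{\epsilon}$. Among the laws whose density lies between $e^{-\epsilon}\phi$ and $e^{\epsilon}\phi$, the stochastically largest has density $e^{-\epsilon}\phi$ below $\tau$ and $e^{\epsilon}\phi$ above $\tau$. It is the law of $T_\epsilon(G)$, where
\[
T_\epsilon(x)=\begin{cases}\Phi^{-1}\big(e^{\epsilon}\Phi(x)\big),&x\le-\tau,\\ \bPhi^{-1}\big(e^{-\epsilon}\bPhi(x)\big),&x\ge-\tau.\end{cases}
\]
Thus $D_\epsilon(x)=T_\epsilon(x)-x$ is the largest displacement of the Gaussian quantile $x$ that the budget permits. It increases from $0$ to $2\tau$ on $(-\infty,-\tau]$ and then decreases to $0$ (Appendix~\ref{app:shape}). Its mean is $E[D_\epsilon(G)]=2\sinh(\epsilon)\phi(\tau)$.

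Define the critical ratio and the truncated displacement by
\[
\kappa_c=\frac1{E[D_\epsilon(G)^2]},\qquad D(x)=\min\{s,D_\epsilon(x)\}.
\]
For $\kappa\le\kappa_c$ the water level is $s=2\tau$, so that $D=D_\epsilon$. For $\kappa>\kappa_c$ it is the unique $s\in(0,2\tau)$ with $\kappa E[D(G)^2]=1$.

\begin{thm}\label{thm:main}
For every $\epsilon>0$ and $\kappa>0$, in the model of Section~\ref{sec:model} and the limit \eqref{eq:regime},
\[
\Err_{CIP}\ \longrightarrow\ \Err^*(\kappa,\epsilon):=1-\kappa\,\big(E[D(G)]\big)^2 .
\]
Equivalently,
\[
\Err^*(\kappa,\epsilon)=\begin{cases}1-4\kappa\sinh^2(\epsilon)\,\phi(\tau)^2,&\kappa\le\kappa_c,\\ \kappa\,\mathrm{Var}\big(\min\{s,D_\epsilon(G)\}\big),&\kappa\ge\kappa_c.\end{cases}
\]
\end{thm}

The proof relies on two properties of $D$. Write $T(x)=x+D(x)$.

\begin{lem}\label{lem:shape}
For every $\epsilon>0$ and $s\in(0,2\tau]$, the function $D$ is Lipschitz, and:

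(a) the density of $T(G)$ lies between $e^{-\epsilon}\phi$ and $e^{\epsilon}\phi$;

(b) $E[D'(G)^2]\le E[D(G)^2]$.
\end{lem}

The lemma is proved in Appendix~\ref{app:shape}. The proof of Theorem~\ref{thm:main} is in Appendices~\ref{app:univ}--\ref{app:ach}, and has the following steps.
\begin{itemize}
\item Any release defines a direction $u$, that of $E[\mathbf S|Y]$. Utility is governed by the posterior mean of the projections $\ip{u}{F_i}$.
\item Privacy allows the quantile $x$ of these projections to move up by at most $D_\epsilon(x)$. The geometry of $N$ random points in $\R^n$ allows a mean square displacement of at most $1/\kappa$. The function $D$ maximizes the mean displacement under both constraints, which gives the converse.
\item For Gaussian data, Lemma~\ref{lem:shape}(b) is the stability condition under which message passing finds a direction with displacement $D$.
\item An invariance argument and a small amount of resampling carry this direction over to the prior $P$. By Lemma~\ref{lem:shape}(a), the resulting lift is close to an $\epsilon$-target. Theorem~\ref{thm:repair} then gives exact $\epsilon$-CIP at every finite size.
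\end{itemize}

Below $\kappa_c$, only the privacy constraint binds, and the target law uses the full budget at every quantile. Above $\kappa_c$, the $n$ available dimensions cannot move all $N$ users that far. Typical users are then shifted by the same amount $s$, and the budget binds only in the two tails.

\subsection{Comparison with DP and LIP}

\begin{prop}\label{prop:dp}
In the limit \eqref{eq:regime},
\[
\Err_{LIP}\to1,\qquad\liminf\Err_{DP}\ge\frac1{2+\kappa\sinh^2(\epsilon/2)} .
\]
\end{prop}

\begin{proof}
The coordinates of $F_i$ are orthonormal and have mean zero. By Bessel's inequality, a posterior with lift $L$ gives $F_i$ a mean of squared norm at most $\mathrm{Var}(L)\le(\max L-1)(1-\min L)$.

Under LIP this bound is at most $4\sinh^2(\epsilon/2)$. Since $E[\mathbf S|Y]$ is the sum of the independent centered vectors $E[F_i|Y_i]$, we get $1-\Err\le4\sinh^2(\epsilon/2)/n$.

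For DP we use the tracing argument of \cite{BUV,DSSUV}. The posterior of $X_i$ given $(Y,\bar X_{-i})$ has $\max L\le e^{\epsilon}\min L$. Hence $\mathrm{Var}(L)\le\max_c(ce^\epsilon-1)(1-c)=b^2$, where $b=\sinh(\epsilon/2)$. The vector $\mathbf S-F_i-E[\mathbf S|Y]$ is a function of $(Y,\bar X_{-i})$, so
\[
Nn\,\Err=\sum_i\Big(n+E\ip{\mathbf S-F_i-E[\mathbf S|Y]}{F_i}\Big)\ge Nn-Nb\big(\sqrt{Nn\,\Err}+\sqrt n\big).
\]
Every limit point of $\Err$ therefore satisfies $1-2\Err\le(1-\Err)^2\le\kappa b^2\Err$.
\end{proof}

\section{Evaluation}\label{sec:eval}

We now evaluate the formula of Theorem~\ref{thm:main} at the critical ratio, for many users, and for small budgets.

\begin{prop}\label{prop:eval}
(a) At $\kappa=\kappa_c$, the slope of $\kappa\mapsto\Err^*(\kappa,\epsilon)$ jumps up by $\sinh(\epsilon)\phi(\tau)/(\tau\kappa_c)$.

(b) For fixed $\epsilon$ and $\kappa\to\infty$, $\Err^*(\kappa,\epsilon)=e^{-(1+o(1))\kappa\epsilon^2/2}$.

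(c) As $\epsilon\to0$, $\epsilon^2\kappa_c\to1/\ln2$ and $\Err^*(\kappa_c,\epsilon)\to1-2/(\pi\ln2)$.
\end{prop}

\begin{proof}
Write $D$ for $D(G)$.

(a) We have $\frac{d}{ds}E[D^2]=2s\frac d{ds}E[D]$. For $\kappa>\kappa_c$, the relation $E[D^2]=1/\kappa$ then gives $\partial_\kappa\Err^*=-(E[D])^2+E[D]/(\kappa s)$. For $\kappa<\kappa_c$ the second term is absent. Let $s\to2\tau$.

For the other parts, let $h=\phi/\bPhi$. For $x\ge-\tau$, the definition of $T_\epsilon$ reads $\int_x^{x+D_\epsilon(x)}h=\epsilon$, and the lower branch is its mirror image. Hence $D_\epsilon(x)\sim\epsilon/|x|$ as $|x|\to\infty$, and $D_\epsilon(x)/\epsilon\to1/h(|x|)$ boundedly as $\epsilon\to0$.

(b) Here $s\to0$, $\Pr(D=s)\to1$ and $\kappa s^2\to1$. For fixed $\eta\in(0,1)$,
\[
\eta^2s^2\Pr(D=s)\Pr\big(D\le(1-\eta)s\big)\le\mathrm{Var}(D)\le s^2\Pr(D<s).
\]
The two tail events correspond to $|G|$ exceeding $(1+o(1))\epsilon/((1-\eta)s)$ and $(1+o(1))\epsilon/s$, respectively. Take logarithms and let $\eta\to0$.

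(c) We have $E[D_\epsilon(G)]/\epsilon\to\sqrt{2/\pi}$ and $E[D_\epsilon(G)^2]/\epsilon^2\to2\int_0^\infty\bPhi^2/\phi$. Polar coordinates give $\bPhi(x)^2=\frac1\pi\int_0^{\pi/4}e^{-x^2/(2\sin^2\theta)}d\theta$ for $x\ge0$. The second limit thus equals $2\int_0^{\pi/4}\tan\theta\,d\theta=\ln2$.
\end{proof}

Part (c) and Proposition~\ref{prop:dp} give the numbers in Example~\ref{ex}. Part (b) shows that for any two budgets $\epsilon$ and $\epsilon'$, the limiting error of $\epsilon$-CIP is below that of $\epsilon'$-DP once $\kappa$ is large enough. Also, the single-question simulations in \cite{JLT} suggested a modest gap between CIP and LIP. With many questions and large $\kappa$, the gap approaches the whole range of the error.

\section{Conclusion and Future Work}\label{sec:con}

We have found the limiting optimal MSE under CIP for i.i.d.\ finite-valued answers with a known prior, at every budget and every ratio of users to statistics. The result is a water-filling formula with a phase transition, and it is the same for all such priors.

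Several questions remain. Our mechanism passes through two minimax arguments, and we have neither a polynomial-time version nor a rate of convergence. Correlated answers and unequally weighted statistics are not covered. For DP we have proved only a lower bound, and its exact curve is open. Finally, the advantage over DP relies on the threat model, since CIP makes no promise against an adversary who knows other users' records.

\appendices

\section{Proof of Lemma \ref{lem:shape}}\label{app:shape}

The hazard rate $h=\phi/\bPhi$ is convex and satisfies $0<h'=h(h-x)<1$ \cite{Sampford}. In particular, $\ln h$ is concave. Let $H=\Phi/\bPhi$. This function is increasing and convex, because $1+H=1/\bPhi$ is log-convex.

Consider a point $(x,z)$ of the upper branch, so that $x\ge-\tau$ and $z=T_\epsilon(x)\ge\tau$. Put $\delta=z-x$. The slope there is $p=T_\epsilon'(x)=h(x)/h(z)<1$. Since also $\int_x^zh=\epsilon$, the displacement $\delta$ decreases from $2\tau$ to $0$. The reflection $(x,z)\mapsto(-z,-x)$ maps this branch onto the lower one. It preserves $\delta$, changes the slope to $1/p$, and multiplies the Gaussian mass by $e^{-\epsilon}$, because $\phi(z)\,dz=e^{-\epsilon}\phi(x)\,dx$.

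Since $x+z\ge0$, concavity of $\ln h$ gives
\begin{equation}\label{eq:p}
\frac1p\le\frac{h(\delta/2)}{h(-\delta/2)}=H(\delta/2)\le e^{\epsilon}.
\end{equation}
So $D$ is Lipschitz, and $\{D_\epsilon\ge s\}$ is an interval $[x_-,x_+]$ containing $-\tau$.

(a) Outside this interval $T=T_\epsilon$, and the ratio of the density to $\phi$ is $e^{\pm\epsilon}$. Inside it, the ratio at $x+s$ is $\phi(x)/\phi(x+s)$, which increases with $x$. At $x_+$ it equals $e^{\epsilon}h(x_+)/h(x_++s)\le e^{\epsilon}$. By reflection, it is at least $e^{-\epsilon}$ at $x_-$.

(b) The derivative $D'$ vanishes where $D_\epsilon>s$. Put $\sigma=s/2\le\tau$.

\emph{Case $\sigma\le1$.} Pair each point of the upper branch having $\delta<s$ with its reflection. By \eqref{eq:p}, the mass-weighted average of $D'^2$ over the pair is
\[
(1-p)^2\,\frac{1+e^{-\epsilon}p^{-2}}{1+e^{-\epsilon}}\le\frac{(1-p)^2}{p}\le H(\delta/2)+\frac1{H(\delta/2)}-2=\frac1{\Phi(\delta/2)\bPhi(\delta/2)}-4 .
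\]
P\'olya's inequality \cite{Polya} states that $4\Phi(v)\bPhi(v)\ge e^{-2v^2/\pi}$. As $\delta\le2$, the right side is therefore at most
\[
4\big(e^{\delta^2/(2\pi)}-1\big)\le(e^{2/\pi}-1)\delta^2\le\delta^2 .
\]
Integrating over the pairs proves the claim.

\emph{Case $\sigma>1$.} Let $\vartheta=1-1/H(\sigma)$. By \eqref{eq:p}, the upper branch contributes at most $\vartheta^2$ to $E[D'(G)^2]$. On the lower branch we integrate in the variable $\delta$. Since $z\ge\tau\ge\sigma$, its contribution is
\[
\int_0^s\Big(\frac1p-1\Big)\phi(z)\,d\delta\le2\phi(\sigma)\int_0^\sigma(H(v)-1)\,dv .
\]
Next let $\epsilon'=\ln H(\sigma)\le\epsilon$. Then $D_{\epsilon'}\le D_\epsilon$ and $D_{\epsilon'}\le2\sigma=s$, so $D\ge D_{\epsilon'}$. Consequently,
\[
E[D(G)^2]\ge(E[D_{\epsilon'}(G)])^2=\vartheta^2h(\sigma)^2 .
\]
It therefore suffices to show that
\begin{equation}\label{eq:onevar}
2\int_0^\sigma(H(v)-1)\,dv\le\frac{\vartheta^2\,(h(\sigma)^2-1)}{\phi(\sigma)}\qquad\text{for all }\sigma\ge1 .
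\end{equation}

At $\sigma=1$ we use $H(0)=1$, $H(1/2)<2.25$, $5.3<H(1)<5.31$, $h(1)>1.525$ and $\phi(1)<0.242$. By convexity, the trapezoid rule with two intervals bounds the left side by $3.41$. The right side exceeds $3.6$.

For $\sigma\ge1$ we compare derivatives. We have $h'\ge h'(1)>0.8$, $h-1/h>0.86$ and $\vartheta/\Phi=1-H^{-2}>0.96$. Since $\vartheta$ is increasing, the derivative of the right side of \eqref{eq:onevar} is at least
\[
\frac{\vartheta^2\big(2hh'+\sigma(h^2-1)\big)}{\phi}\ge\frac{2.46\,\vartheta^2}{\bPhi}\ge\frac{2\vartheta\Phi}{\bPhi}=2(H-1).
\]
This is the derivative of the left side, so \eqref{eq:onevar} holds. \qed

\section{A Universality Lemma}\label{app:univ}

Extend $f$ to a map $\xi:\mathbb D\to\R^k$ whose first $r$ coordinates are $f$, and whose $k$ coordinates form an orthonormal basis of the mean-zero functions on $\mathbb D$. Let $\mathrm{BL}$ be the set of $1$-Lipschitz functions $\R^q\to[-1,1]$. The next lemma is an instance of the Lindeberg method for maxima \cite{Chatterjee}.

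\begin{lem}\label{lem:univ}
Fix $q$ and $C$. Let $\mathcal A_d$ be a set of at most $e^{Cd}$ tuples $(\alpha_1,\dots,\alpha_d)$ of $q\times k$ matrices with $\|\alpha_j\|\le C/\sqrt d$. For an array of vectors $\zeta_{ij}\in\R^k$, let
\[
M_\psi(\zeta)=\max_{\alpha\in\mathcal A_d}\frac1N\sum_{i=1}^N\psi\Big(\sum_{j=1}^d\alpha_j\zeta_{ij}\Big).
\]
In the limit \eqref{eq:regime}, the expectations of $M_\psi$ for $\zeta_{ij}=\xi(X_{ij})$ and for i.i.d.\ standard Gaussian $\zeta_{ij}$ differ by $o(1)$, uniformly over $\psi\in\mathrm{BL}$.
\end{lem}

\begin{proof}
By mollification, we may change $\psi$ by at most $\eta$ so that its first three derivatives are bounded in terms of $\eta$ and $q$. Replace the maximum by
\[
\frac1{\beta N}\ln\sum_{\alpha\in\mathcal A_d}\exp\Big(\beta\sum_i\psi\Big(\sum_j\alpha_j\zeta_{ij}\Big)\Big),
\]
which changes it by at most $Cd/(\beta N)$. Each differentiation in $\zeta_{ij}$ involves only the $i$-th summand and brings a factor $\alpha_j$. The third derivatives in $\zeta_{ij}$ are thus $O(N^{-1}d^{-3/2})$ for fixed $\beta$ and $\eta$. Now exchange the $Nd$ entries one at a time. Their first two moments agree, so Taylor's theorem bounds the total change in expectation by $O(d^{-1/2})$. Let $d\to\infty$, then $\beta\to\infty$, then $\eta\to0$.
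\end{proof}

\section{Proof of Theorem \ref{thm:main}: Converse}\label{app:conv}

Take any sequence of $\epsilon$-CIP mechanisms and put $v=E[\mathbf S|Y]/\sqrt{Nn}$. By \eqref{eq:mse}, we must show that $\limsup(E\|v\|^2)^{1/2}\le\sqrt\kappa\,E[D(G)]$.

\emph{Step 1: reduction to spread directions.} Fix $K>1$. Let $\mathcal U=-\mathcal U$ be a $(1/K)$-net, of size at most $2(3K)^n$, inside the set of unit vectors with $\|u\|_\infty\le K^2/\sqrt n$. Let $u_Y$ maximize $\ip uv$ over $\mathcal U$.

Obtain $\tilde v$ from $v$ by zeroing the coordinates larger than $K/\sqrt n$ in absolute value. Jensen's inequality gives $E(\sqrt n\,v_l)^4\le E(S_l/\sqrt N)^4=O(1)$ for each coordinate $l$, so $E\|v-\tilde v\|^2=O(K^{-2})$. If $\|\tilde v\|\ge1/K$, then $\tilde v/\|\tilde v\|$ is within $1/K$ of $\mathcal U$. In all cases,
\[
\|v\|\le\ip{u_Y}v+\|v-\tilde v\|+(1+\|v\|)/K .
\]
Since $K$ is arbitrary, it suffices to prove the desired bound for the $L^2$ norm of
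\begin{equation}\label{eq:proj}
0\le\ip{u_Y}v=\sqrt{\frac Nn}\;E\Big[\frac1N\sum_i\ip{u_Y}{F_i}\,\Big|\,Y\Big].
\end{equation}

\emph{Step 2: the privacy constraint.} Let $\chi$ be nondecreasing and $1$-Lipschitz, and put $\chi_0=\chi-\chi(\tau)$. For $u\in\mathcal U$ and every output $y$, CIP gives
\[
E[\chi_0(\ip u{F_i})\mid Y=y]\le e^{\epsilon}E[\chi_0(\ip u{F_i})_+]-e^{-\epsilon}E[\chi_0(\ip u{F_i})_-].
\]
Under the prior, $\ip u{F_i}$ has variance one and is a sum of independent centered terms of size $O(d^{-1/2})$. It converges to $G$ in the Wasserstein distance $W_1$, uniformly in $u$. Hence, uniformly in $u$, $i$ and $y$,
\begin{equation}\label{eq:priv}
E[\chi(\ip u{F_i})\mid Y=y]\le E[\chi(T_\epsilon(G))]+o(1).
\end{equation}
If $\kappa\le\kappa_c$, the choice $\chi(z)=z$ completes the proof. From now on, $\kappa>\kappa_c$.

\emph{Step 3: the geometric constraint.} This step follows the outer bound of \cite{MZ1}. Let $\psi$ be bounded and $1$-Lipschitz, and put $M=\max_{u\in\mathcal U}\frac1N\sum_i\psi(\ip u{F_i})$. We claim that
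\begin{equation}\label{eq:geom}
\limsup E[M]\le\Gamma(\psi):=E\max_{z\in\R}\Big[\psi(z)-\frac{(z-G)^2}{2s}\Big]+\frac1{2s\kappa}.
\end{equation}
By Lemma~\ref{lem:univ}, we may replace the $F_i$ by the rows of a standard Gaussian $N\times n$ matrix $\mathbf Z$. We then enlarge $\mathcal U$ to the unit sphere. Write $\Psi(z)=\sum_i\psi(z_i)$. With probability tending to one, $\|\mathbf Z\|\le N$, and then $NM$ is at most
\[
A=\max_{\|u\|=1,\ \|z\|\le N}\ \min_{\|\lambda\|\le\sqrt N}\ \big[\lambda^{\top}\mathbf Zu+\Psi(z)-\lambda^{\top}z\big].
\]
Let $A'$ be the same expression with $\lambda^\top\mathbf Zu$ replaced by $\lambda^\top g+\|\lambda\|\ip{g'}u$, where $g\in\R^N$ and $g'\in\R^n$ are independent standard Gaussian vectors. Gordon's comparison inequality \cite{Gordon,TOH}, which requires no convexity, states that $\Pr(A>c)\le2\Pr(A'\ge c)$ for all $c$. Since $\Psi$ is $\sqrt N$-Lipschitz,
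\begin{align*}
A'&=\max_{\|z\|\le N}\big[\Psi(z)-\sqrt N(\|z-g\|-\|g'\|)_+\big]\le\max_{\|z-g\|\le\|g'\|}\Psi(z)\\
&\le\sum_i\max_{z_i}\Big[\psi(z_i)-\frac{(z_i-g_i)^2}{2s}\Big]+\frac{\|g'\|^2}{2s}.
\end{align*}
The law of large numbers and the boundedness of $M$ give \eqref{eq:geom}.

Changing one record changes $M$ by $O(1/N)$. By the Efron--Stein inequality, $\mathrm{Var}(M)\to0$, and so $E[M|Y]-E[M]\to0$ in $L^2$.

\emph{Step 4: combining the constraints.} The map $T$ is an increasing bijection of $\R$. Define $\psi$ by $\psi(0)=0$ and $\psi'(T(x))=D(x)/s\in(0,1]$, and put $\chi(z)=z-\psi(z)$. Both functions are nondecreasing and $1$-Lipschitz.

The maps $T$ and $T_\epsilon$ agree outside $[x_-,x_+]$. They send $[x_-,x_+]$ onto the same interval, on which $\chi$ is constant. Therefore $\chi\circ T_\epsilon=\chi\circ T$.

The derivative in $z$ of $\psi(z)-(z-G)^2/(2s)$ is $(G-T^{-1}(z))/s$, so the maximum is attained at $z=T(G)$. Since $E[D(G)^2]=1/\kappa$, we obtain $\Gamma(\psi)=E[\psi(T(G))]$.

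Let $\psi_R$ be $\psi$ with its argument clipped to $[-R,R]$. Then $|\psi(z)-\psi_R(z)|\le z^2/R$. By CIP, replacing $\psi$ by $\psi_R$ changes each posterior expectation by at most $e^{\epsilon}/R$. Apply \eqref{eq:priv} to $\chi$ and Step 3 to $\psi_R$. The limit superior of the $L^2$ norm of \eqref{eq:proj} is then at most
\[
\sqrt\kappa\,\big(E[\chi(T(G))]+\Gamma(\psi_R)+e^{\epsilon}/R\big).
\]
The maximizers in $\Gamma$ lie within $2s$ of $G$, so $\Gamma(\psi_R)\to\Gamma(\psi)$ as $R\to\infty$. The bound tends to $\sqrt\kappa\,E[T(G)]=\sqrt\kappa\,E[D(G)]$. \qed

\section{Proof of Theorem \ref{thm:main}: Achievability}\label{app:ach}

Fix $\eta\in(0,1)$. Constants below may depend on $\eta$, but not on $d$.

\emph{Step 1: a direction for Gaussian data.} We use a message passing iteration of the kind studied in \cite{MZ2}. Let $\mathbf Z$ be a standard Gaussian $N\times n$ matrix, and put $\mathbf A=\mathbf Z/\sqrt n$ and $a^2=1-\kappa E[D(G)^2]\ge0$. Take independent standard Gaussian vectors $w^0,g\in\R^n$. Set $z^0=\mathbf Aw^0$ and
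\begin{align*}
w^{t+1}&=a\,g+\mathbf A^{\top}D(z^t)-\kappa E[D'(G)]\,w^t,\\
z^{t+1}&=\mathbf Aw^{t+1}-D(z^t),
\end{align*}
where $D$ acts coordinatewise. Since $D$ is Lipschitz, the state evolution theorem \cite{BM,BMN} applies. It states that, for each fixed $t$ and in probability, $\|w^t\|^2/n\to1$ and the empirical law of the pairs $(z_i^t,z_i^{t+1})$ converges to that of two standard normal variables with correlation $c_t$. Here $c_0=0$ and
\[
c_{t+1}=\Lambda(c_t),\qquad\Lambda(c)=a^2+\kappa E[D(G)D(G')],
\]
where $(G,G')$ is a standard normal pair with correlation $c$.

By the Hermite expansion, $\Lambda$ is a power series with nonnegative coefficients. It satisfies $\Lambda(0)>0$ and $\Lambda(1)=1$. By Lemma~\ref{lem:shape}(b), $\Lambda'(1)=\kappa E[D'(G)^2]\le1$. So $\Lambda(c)-c$ is nonincreasing on $[0,1]$. It has no zero in $[0,1)$, since it would then vanish on an interval and hence identically. Thus $c_t\uparrow1$.

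Take $u=w^{t+1}/\|w^{t+1}\|$, with $t$ growing slowly enough with $n$. Because $\mathbf Aw^{t+1}=z^{t+1}+D(z^t)$, the empirical law of the entries of $\mathbf Zu$ converges in probability to the law of $T(G)$.

Apply this rule to a uniformly rotated copy of $\mathbf Z$, and rotate the result back. Let $Z_I$ be a uniformly chosen row. The pair $(Z_I,u)$ is now rotation invariant, so $u$ is uniform on the sphere and
\[
Z_I=Vu+R\,\omega .
\]
Here $\omega$ is a uniform unit vector orthogonal to $u$, and $(V,R)$ is independent of $(u,\omega)$. Also, $V\to T(G)$ in law and $R^2/n\to1$ in probability.

Define $Z^*=T(G)u+R^*\omega$. Here $G$, $R^*$ and $(u,\omega)$ are independent, $(R^*)^2$ is chi-square with $n-1$ degrees of freedom, and $G$ is coupled with $V$ so that $V-T(G)\to0$ in probability. Append the same $(k-r)d$ independent standard Gaussian coordinates to $Z_I$ and to $Z^*$, and regard both as vectors in $(\R^k)^d$. Two facts follow.
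\begin{itemize}
\item[(i)] Given $u$, the vector $Z^*$ has mean $E[D(G)]\,u$. By Lemma~\ref{lem:shape}(a), its density relative to the standard Gaussian law lies in $[e^{-\epsilon},e^{\epsilon}]$.
\item[(ii)] If a matrix $\Pi$ depends only on $u$ and has a fixed number $q$ of orthonormal rows, then $\Pi(Z_I-Z^*)\to0$ in probability. Indeed, $E\|\Pi\omega\|^2\le q/(n-1)$, while $|R-R^*|/\sqrt n\to0$ in probability.
\end{itemize}

\emph{Step 2: a finite output alphabet.} Choose $v_1,\dots,v_K\in\R^r$ with $\sum_l\|v_l\|^2=rK$ whose uniform law is within $\sqrt\eta$ of $\mathcal N(0,I_r)$ in the Wasserstein distance $W_2$. Fix block sizes $d_1,\dots,d_K$ that sum to $d$ and differ by at most one. Let $\mathcal Y$ be the set of labelings $y\in\{1,\dots,K\}^d$ that use each label $l$ exactly $d_l$ times. Let $\mu$ be the uniform law on $\mathcal Y$. With $q=Kk$, define
\[
\Pi_y\zeta=\Big(d_l^{-1/2}\sum_{j:\,y_j=l}\zeta_j\Big)_{l\le K}\in\R^{q},\qquad B(x,y)=\Pi_y\big(\xi(x_1),\dots,\xi(x_d)\big).
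\]
The rows of $\Pi_y$ are orthonormal. Let $\theta\in\R^q$ be the unit vector with blocks $(v_l,0)/\sqrt{rK}$, and put $u_y=\Pi_y^\top\theta$. This is a unit vector of $\R^n$, and $\ip{u_y}{F_i}=\ip\theta{B(X_i,y)}$.

For $u$ uniform on the sphere, the empirical law of the $d$ blocks of $\sqrt n\,u$ converges in probability to $\mathcal N(0,I_r)$ in $W_2$. An optimal matching therefore gives a labeling $y(u)$ with $E\|u-u_{y(u)}\|^2\le\eta+o(1)$.

Let $\rho^*$ be the law of $\Pi_{y(u)}Z^*$, and let $\gamma$ be the standard Gaussian law on $\R^q$. By (i), $\rho^*$ has a density $\ell$ relative to $\gamma$ with values in $[e^{-\epsilon},e^{\epsilon}]$. Moreover, for large $d$,
\begin{equation}\label{eq:mean}
\int\ip\theta b\,d\rho^*(b)=E[D(G)]\,E\ip u{u_{y(u)}}\ge(1-\eta)E[D(G)].
\end{equation}

\emph{Step 3: return to the prior $P$.} By (ii) and Lemma~\ref{lem:univ}, uniformly over $\psi\in\mathrm{BL}$,
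\begin{equation}\label{eq:dual}
E\max_{y\in\mathcal Y}\frac1N\sum_i\psi(B(X_i,y))\ge\int\psi\,d\rho^*-o(1).
\end{equation}
For a channel $Q$ from $\bar X$ to $\mathcal Y$, let $\rho_Q$ be the law of $B(X_I,Y)$ with $I$ uniform. The left side of \eqref{eq:dual} equals $\max_Q\int\psi\,d\rho_Q$. Write $d_{BL}(\rho,\rho')=\sup_{\psi\in\mathrm{BL}}\int\psi\,d(\rho-\rho')$. The channels form a compact convex set, so the minimax theorem yields one with $d_{BL}(\rho^*,\rho_Q)=o(1)$.

Average $Q$ over permutations of the users and over permutations of the questions, the latter acting on $y$ as well. This leaves $\rho_Q$ unchanged. Now $Y$ has law $\mu$. All pairs $(X_i,Y)$ have the same law $\pi$, which is invariant under permutations of the questions.

We next construct a target. Let $\gamma_d$ be the law of $B(X_1,y)$ for a fixed $y$. It does not depend on $y$. By the central limit theorem, there is a coupling of $B_d\sim\gamma_d$ and $B_\infty\sim\gamma$ with $E\|B_d-B_\infty\|\to0$. Put
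\[
\ell_d(b)=E[\ell(B_\infty)\mid B_d=b],\qquad\pi^*(x,y)=P^{\otimes d}(x)\,\mu(y)\,\ell_d(B(x,y)).
\]
Then $\ell_d$ takes values in $[e^{-\epsilon},e^{\epsilon}]$ and has mean one under $\gamma_d$. Also,
\begin{equation}\label{eq:w1}
W_1(\ell_d\gamma_d,\rho^*)\le e^{\epsilon}E\|B_d-B_\infty\|\to0 .
\end{equation}
The laws of $B$ under $\pi$ and under $\pi^*$ are thus within $o(1)$ in $d_{BL}$.

\emph{Step 4: from weak closeness to total variation.} Let $\mathcal R$ be the channel that replaces each answer, independently with probability $\eta$, by a fresh draw from $P$. It is reversible with respect to $P^{\otimes d}$. Apply $\mathcal R$ to every record and then run $Q$. By reversibility, the new law of $(X_i,Y)$ is $\mathcal R\pi$, where $\mathcal R$ acts on the first coordinate. We claim that
\begin{equation}\label{eq:tv}
\|\mathcal R\pi-\mathcal R\pi^*\|_1\to0 .
\end{equation}

The vector $B(x,y)$ determines the histogram of $x$ on each block of $y$. Its level sets are therefore exactly the orbits of pairs $(x,y)$ under permutations of the questions. Both laws in \eqref{eq:tv} are invariant, so their distance equals the distance between the induced laws of $B$.

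Let $\mathcal K(b,\cdot)$ be the law of $B$ after resampling, starting from any pair with $B(x,y)=b$. Suppose that we change one answer of $x$ from $a$ to $a'$. Condition on the set of resampled positions, and on which of them receive which values outside $\{a,a'\}$. If the changed position is resampled, the change has no effect. Otherwise it shifts a binomial count by one. This count has $m$ trials, where $m$ is the number of resampled positions in that block with values in $\{a,a'\}$. The shift costs $O((1+m)^{-1/2})$ in total variation. Since $m$ is itself binomial with mean of order $d$, the average cost is $O(d^{-1/2})$.

Two values $b,b'$ are connected by $O(\sqrt d\,\|b-b'\|)$ such changes. So for every set $A$, the function $b\mapsto\mathcal K(b,A)$ is $O(1)$-Lipschitz, and it extends to a bounded $O(1)$-Lipschitz function on $\R^q$. Step 3 now gives \eqref{eq:tv}.

\emph{Step 5: exact privacy.} For every $i$, put
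\[
g_i(x,y)=\frac{\mathcal R\pi^*(x,y)}{P^{\otimes d}(x)\mu(y)} .
\]
Since $\mathcal R$ preserves $P^{\otimes d}$, this is an $\epsilon$-target. By \eqref{eq:tv} and Theorem~\ref{thm:repair}, there is an $\epsilon$-CIP mechanism, with output $Y'$ and lift $L'$, such that $\Delta(L',g)\to0$.

Resampling multiplies the mean of $F_i$ by $1-\eta$. By \eqref{eq:mean} and \eqref{eq:w1}, the mean of $\ip{u_y}{F_i}$ under $\mathcal R\pi^*$ is at least $(1-\eta)^2E[D(G)]-o(1)$. Under the product law $P^{\otimes d}\times\mu$, this variable has second moment one. Since $|L_i'-g_i|\le e^{\epsilon}$, the Cauchy--Schwarz inequality gives
\[
\frac1NE\ip{u_{Y'}}{\mathbf S}\ge(1-\eta)^2E[D(G)]-\sqrt{e^{\epsilon}\Delta(L',g)}-o(1).
\]
Finally, $u_{Y'}$ is a unit vector, so $E\|E[\mathbf S|Y']\|^2\ge(E\ip{u_{Y'}}{\mathbf S})^2$. By \eqref{eq:mse},
\[
\limsup\Err_{CIP}\le1-(1-\eta)^4\kappa\,(E[D(G)])^2 .
\]
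Letting $\eta\to0$ completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{Homer} N.~Homer \emph{et al.}, ``Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays,'' \emph{PLoS Genetics}, vol.~4, 2008.

\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. TCC}, 2006.

\bibitem{CF} F.~du Pin Calmon and N.~Fawaz, ``Privacy against statistical inference,'' in \emph{Proc. Allerton Conference}, 2012.

\bibitem{JLT} B.~Jiang, M.~Li, and R.~Tandon, ``Context-aware data aggregation with localized information privacy,'' arXiv:1804.02149, 2018.

\bibitem{JLT2} B.~Jiang, M.~Li, and R.~Tandon, ``Local information privacy and its application to privacy-preserving data aggregation,'' arXiv:2001.02385, 2020.

\bibitem{SOJH} S.~Sankararaman, G.~Obozinski, M.~I. Jordan, and E.~Halperin, ``Genomic privacy and limits of individual detection in a pool,'' \emph{Nature Genetics}, vol.~41, 2009.

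\bibitem{BUV} M.~Bun, J.~Ullman, and S.~Vadhan, ``Fingerprinting codes and the price of approximate differential privacy,'' in \emph{Proc. STOC}, 2014.

\bibitem{DSSUV} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan, ``Robust traceability from trace amounts,'' in \emph{Proc. FOCS}, 2015.

\bibitem{Bhaskar} R.~Bhaskar, A.~Bhowmick, V.~Goyal, S.~Laxman, and A.~Thakurta, ``Noiseless database privacy,'' in \emph{Proc. ASIACRYPT}, 2011.

\bibitem{BR} D.~Breutigam and R.~Reischuk, ``Statistical privacy,'' arXiv:2501.12893, 2025.

\bibitem{LPK} T.~Leemann, M.~Pawelczyk, and G.~Kasneci, ``Gaussian membership inference privacy,'' in \emph{Proc. NeurIPS}, 2023.

\bibitem{ZSO} H.~Zhao, S.~Saeidian, and T.~J. Oechtering, ``Context-aware privacy bounds for linear queries,'' arXiv:2601.02855, 2026.

\bibitem{WBP} Y.~Wei, A.~Bienstock, and A.~Polychroniadou, ``Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy,'' arXiv:2606.08681, 2026.

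\bibitem{MZ1} A.~Montanari and K.~Zhou, ``Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks,'' arXiv:2206.06526, 2022.

\bibitem{MZ2} A.~Montanari and K.~Zhou, ``Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time?'' arXiv:2406.02970, 2024.

\bibitem{AFT} H.~Asi, V.~Feldman, and K.~Talwar, ``Optimal algorithms for mean estimation under local differential privacy,'' in \emph{Proc. ICML}, 2022.

\bibitem{PC} G.~Peyr\'e and M.~Cuturi, ``Computational optimal transport,'' \emph{Foundations and Trends in Machine Learning}, vol.~11, 2019.

\bibitem{Sampford} M.~R. Sampford, ``Some inequalities on Mill's ratio and related functions,'' \emph{Annals of Mathematical Statistics}, vol.~24, 1953.

\bibitem{Polya} G.~P\'olya, ``Remarks on computing the probability integral in one and two dimensions,'' in \emph{Proc. First Berkeley Symposium on Mathematical Statistics and Probability}, 1949.

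\bibitem{Chatterjee} S.~Chatterjee, ``A simple invariance theorem,'' arXiv:math/0508213, 2005.

\bibitem{Gordon} Y.~Gordon, ``Some inequalities for Gaussian processes and applications,'' \emph{Israel Journal of Mathematics}, vol.~50, 1985.

\bibitem{TOH} C.~Thrampoulidis, S.~Oymak, and B.~Hassibi, ``Regularized linear regression: A precise analysis of the estimation error,'' in \emph{Proc. COLT}, 2015.

\bibitem{BM} M.~Bayati and A.~Montanari, ``The dynamics of message passing on dense graphs, with applications to compressed sensing,'' \emph{IEEE Transactions on Information Theory}, vol.~57, 2011.

\bibitem{BMN} R.~Berthier, A.~Montanari, and P.-M. Nguyen, ``State evolution for approximate message passing with non-separable functions,'' \emph{Information and Inference}, vol.~9, 2020.

\end{thebibliography}
\end{document}
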